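# Finite-Horizon Probabilistic Planning via Bounded Search in One Joint Future

Claude

*Autonomous unpublished manuscript*

## Abstract

Determinization lets a classical planner choose actions in a stochastic domain. The planner sees outcomes in advance, however, so its plans can be far better than any policy. We give a determinization that controls this effect in every finite-horizon problem with reward in $[0,1]$. It runs $w$ copies of the problem side by side, under one independent future indexed by their joint state and action. Suppose that a planner reads at most $q$ entries of this future and, with probability $\eta$, finds a $T$-step plan taking a fraction $\theta$ of the copies to the goal. If $w\ge 2\epsilon^{-2}(T\ln(eq/T)+\ln(1/\eta))$, then $O(q/(\eta\epsilon))$ black-box calls to the planner give an online policy with success probability at least $\theta-\epsilon$. Neither bound involves the number of states or actions. For efficiently simulable problems, polynomial-time search in these determinizations therefore attains the same values as polynomial-time probabilistic planning. For $\eta=1$, $q\ge 2T$ and small $\epsilon$, the width $w$ is optimal up to a constant factor among all distributions over futures that ignore the goal. Under a standard cryptographic assumption, it is also optimal among all efficiently computable futures.

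## Introduction

Some of the most successful probabilistic planners do very little probabilistic reasoning. FF-Replan (Yoon, Fern, & Givan 2007) solves a deterministic version of its problem and replans when surprised. After domains were designed to defeat it (Little & Thiébaux 2007), Yoon et al. (2008) recovered good performance with hindsight optimization (HOP), which samples several futures, solves each with a classical planner, and averages the results. Their aim was a sound and efficient reduction, through which progress in deterministic planning would become progress in probabilistic planning.

HOP meets this aim only in special cases. Yoon et al. proved that it reaches the goal when some policy does so with certainty within the horizon, provided that ties are broken randomly and the futures are *independent* across states, actions and times. Outside that class it can fail however many futures are sampled. Their sampling bound also depends on a gap between action values that can be exponentially small. They left the effect of independent futures on accuracy for further study.

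This paper shows that independent futures support a general reduction. We do not solve $w$ futures separately. We place $w$ copies of the problem in a single deterministic problem and draw an independent future for that. Changing the action of one copy then redraws the outcomes of all of them. The planner can still look ahead, backtrack and restart, but making many copies lucky at once takes exponentially many attempts. A good plan found more quickly must reflect a good policy, and we show how to execute that policy using only reruns of the planner.

We prove three results. First, any planner with a bounded number of reads of the future converts into an online policy of almost the same quality, with polynomial overhead (Theorem 1). Second, for a fixed problem with enough duplicate actions, we determine the exact asymptotic optimism that exponential search can buy. It ranges from none to that of FF-Replan (Theorem 2). Third, no goal-independent distribution over futures improves the worst-case width by more than a constant factor. Assuming secure commitments, neither does any efficiently computable one (Theorem 3).

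The reduction transfers whatever quality the deterministic planner achieves. It does not make hard problems easy, and it is not a guarantee for the original HOP algorithm. Its proof builds on rewinding arguments from cryptography, particularly those of Pass, Tseng, & Wikström (2011) and Chung & Pass (2015), which we discuss under Related Work.

## Problem Setup

A problem $M=\langle S,s_0,A,P,r\rangle$ has finite state and action sets, an initial state $s_0$, and transition probabilities $P(s'\mid s,a)$. After $T$ steps the agent receives the reward $r(s_T)\in[0,1]$. For goal achievement, goals are absorbing and $r$ is their indicator. Other bounded objectives can be expressed by storing the accumulated reward in the state. Inapplicable actions lead to a dead end.

**Online Action Selection.** A policy chooses each action from the states observed so far, possibly using randomness and simulation of $P$. Its *value* is $E[r(s_T)]$, and $V^*$ is the largest value of any policy.

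**Divergences.** We write $D(\alpha\|\alpha')$ for the Kullback–Leibler divergence in nats. We use its chain rule, its joint convexity, and the following standard facts (Cover & Thomas 2006).

- **(D1)** If $f$ takes values in $[0,1]$, then $|E_\alpha f-E_{\alpha'}f|\le\sqrt{D(\alpha\|\alpha')/2}$.
- **(D2)** If $\alpha'$ is a product distribution, the divergences between corresponding marginals sum to at most $D(\alpha\|\alpha')$.
- **(D3)** For an event $G$ of positive probability, $D(\alpha(\cdot\mid G)\|\alpha)=\ln(1/\alpha(G))$.

## Hindsight Optimization in a Joint Future

Fix a width $w$. An *entry* is a triple $z=(\mathbf s,\mathbf a,t)$ with $\mathbf s\in S^w$, $\mathbf a\in A^w$ and $1\le t\le T$. Superscripts denote copies. A *joint future* $F$ assigns a successor $F(z)\in S^w$ to every entry. Except in Theorem 3, these successors are drawn independently, with
$$F(z)\sim P_z=\prod_{i=1}^w P(\cdot\mid s^i,a^i).$$
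This is the independent future distribution of Yoon et al., applied to the $w$-fold product of $M$.

Once $F$ is fixed, the problem is deterministic. A plan $\mathbf a_1,\dots,\mathbf a_T$ starts at $\mathbf s_0=(s_0,\dots,s_0)$ and visits $\mathbf s_t=F(\mathbf s_{t-1},\mathbf a_t,t)$. Its *score* is $\frac1w\sum_i r(s_T^i)$.

A *planner* is any algorithm that knows $M$, learns about $F$ only by reading entries, and either returns a plan or gives up. It may use any heuristic and read entries in any order. Three numbers describe it.

- Its *budget* $q$ bounds the number of reads.
- Its *yield* $\eta$ is the probability that it returns a plan.
- Its *quality* $\theta$ is the expected score, given that it returns a plan.

For example, a sound planner for the classical goal "at least a fraction $\theta$ of the copies are in goal states" has quality at least $\theta$.

We assume that no entry is read twice and that the $T$ entries along the returned plan have all been read. This can be arranged with a cache and at most $T$ extra reads. We pad to exactly $q$ reads with dummy reads that have a constant answer.

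A *run* is a tuple $\omega=(\rho,X_1,\dots,X_q)$, consisting of the planner's finite random seed and the answers to its reads. The *prefix* $\omega_{<j}=(\rho,X_1,\dots,X_{j-1})$ determines the $j$th entry read, $z_j$. Given the prefix, $X_j$ has law $P_{z_j}$. A run *succeeds* if it returns a plan. In that case $j_t$ denotes the position at which the plan's $t$th entry was read, and $I=\{j_1,\dots,j_T\}$. The positions $j_t$ need not increase with $t$.

**The Replay Policy.** The agent identifies the real system with one randomly chosen copy and simulates the others.

1. Choose $i$ uniformly from $\{1,\dots,w\}$. Call the planner on fresh futures until a run succeeds, and let $\omega$ be that run.
2. For $t=1,\dots,T$:
   - **Act.** Let $j=j_t(\omega)$ and $z_j=(\mathbf s,\mathbf a,t)$. Execute $a^i$ and observe the next state $y_t$.
   - **Replay.** Rerun the planner with the same prefix $\omega_{<j}$. Answer read $j$ with $y_t$ in coordinate $i$ and fresh samples in the other coordinates. Answer later reads with fresh samples. Repeat until the run succeeds with $j\in I$, and replace $\omega$ by that run.

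The policy has an allowance of $B$ planner calls. If it needs more, it acts arbitrarily from then on.

After step $t$, the new plan passes through the entry $z_j$, whose answer has $y_t$ in coordinate $i$. Hence *copy $i$ of the current plan is always in the real current state*. The earlier part of that plan may differ from the actions actually executed. This does no harm, because transitions and reward depend on the past only through the current state.

**Relation to FF-Replan.** Both methods execute part of a deterministic plan and then replan. The all-outcomes version of FF-Replan lets the planner choose outcomes freely, so its estimate $V_{FF}$ is the best reward on any trajectory of positive probability. In a joint future, the planner obtains different outcomes only by reading another entry. Theorem 2 measures how many reads it takes to close the distance between $V^*$ and $V_{FF}$.

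## Goal Achievement Analysis

We begin with a one-step problem taken from Figure 1(b) of Yoon et al. There are two actions, and each leads to the goal or to a dead end with equal probability. Thus $V^*=1/2$. When futures are solved separately, the hindsight value is $3/4$ under independent futures and can be $1$ under common random numbers. Sampling more futures changes neither figure.

In a joint future, each joint action has an independent score, distributed as the mean of $w$ fair bits. The best of $q$ such scores has expectation at most $1/2+\sqrt{\ln q/(2w)}$. A planner that reads all $2^w$ entries, on the other hand, finds a perfect plan with probability at least $1-1/e$. Both the joint indexing and the bound on search are therefore needed.

A reduction must do more than bound optimism, since it must also produce a policy. The direct approach is to guess which reads will lie on the final plan and insert the real outcomes there. That guess is right with probability only $1/\binom qT$. The replay policy pays the logarithm of this number, and pays it in the width.

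**Theorem 1.** *Let $M$ be any problem with horizon $T$. Suppose a planner for width $w$ has budget $q$, yield $\eta>0$ and quality $\theta$, and put*
$$\Lambda=\ln\binom qT+\ln\frac1\eta\;\le\; T\ln\frac{eq}{T}+\ln\frac1\eta .$$
*Then the replay policy with allowance $B$ has value at least*
$$\theta-\sqrt{\frac{\Lambda}{2w}}-\frac{q+1}{\eta B}.$$
*In particular, its value is at least $\theta-\epsilon$ when $w\ge 2\Lambda/\epsilon^2$ and $B\ge 2(q+1)/(\eta\epsilon)$.*

*Proof.* Let $\mu$ be the law of a run, let $W$ be the event of success, and let $\nu=\mu(\cdot\mid W)$. The $t$th *checkpoint* of a successful run is $k_t=(j_t,\omega_{<j_t})$.

Consider a value $k=(j,u)$ that $k_t$ takes with positive probability. The prefix $u$ determines $z_j$, and hence $t$. A plan has exactly one entry with each time index, so
$$\{k_t=k\}=\{\omega_{<j}=u\}\cap W\cap\{j\in I\}. \tag{1}$$
Write $P_k=P_{z_j}$, and let $\nu_k$ be the law of $X_j$ under $\nu(\cdot\mid k_t=k)$. Their $i$th marginals are $P_k^i$ and $\nu_k^i$. The quantity
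$$L_t=\sum_k\nu(k_t=k)\,D(\nu_k\|P_k)$$
measures how much the planner's selection distorts the outcomes at step $t$. The central estimate, which we prove last, is that for every $U\subseteq\{1,\dots,T\}$,
$$\sum_{t\in U}L_t\le\ln\binom q{|U|}+\ln\frac1\eta. \tag{2}$$

We compare two processes, both with unlimited allowance. The *real* process is the replay policy acting in $M$. Since copy $i$ is in the real state, at checkpoint $k$ it observes $y_t\sim P_k^i$. The *ideal* process is identical, except that it draws $y_t\sim\nu_k^i$. A replay loop may run forever in the real process. In the ideal process each observation has positive acceptance probability, so all loops end almost surely.

*The ideal process earns $\theta$.* We claim that, given $i$, the current run has law $\nu$ after every step. This holds after initialization. Suppose it holds before step $t$. Then the checkpoint $k=(j,u)$ has its law under $\nu$, and $y_t$ has the conditional law of $X_j^i$ given that checkpoint.

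Because $P_k$ is a product, each replay is an independent sample from $\mu(\cdot\mid\omega_{<j}=u,\,X_j^i=y_t)$. It is accepted on $W\cap\{j\in I\}$. By (1), the accepted run has law $\nu(\cdot\mid k_t=k,\,X_j^i=y_t)$. Averaging over $k$ and $y_t$ gives $\nu$, which proves the claim.

It follows that the checkpoint used at each step is independent of $i$, as is the last run. Since $y_T$ is the final state of copy $i$ in the last run's plan, $E_{\rm ideal}[r(y_T)]=\theta$.

*The ideal process makes few calls.* Initialization takes $1/\eta$ calls in expectation. Fix $i$. For a checkpoint $k=(j,u)$ and an observation $y$, let $p(k,y)$ be the probability that one replay is accepted. The ideal process encounters the pair $(k,y)$ with probability
$$\mu(\omega_{<j}=u,\,X_j^i=y)\;p(k,y)/\eta,$$
and then spends $1/p(k,y)$ calls in expectation. The acceptance probability cancels. Each pair $(j,u)$ belongs to at most one step, so the expected number of replays over all steps is at most
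$$\frac1\eta\sum_{j=1}^q\sum_u\mu(\omega_{<j}=u)=\frac q\eta .$$
By Markov's inequality, the ideal process exceeds $B$ calls with probability at most $(q+1)/(\eta B)$.

*The two processes are close.* A transcript records $i$, all observations, and all runs, including rejected ones. The processes differ only in how observations are drawn. On any transcript of positive ideal probability, the likelihood ratio is therefore the product of the $T$ factors $\nu_k^i(y_t)/P_k^i(y_t)$, where $k$ is the checkpoint used at step $t$. Take the ideal expectation of its logarithm. The independence of each checkpoint from $i$, followed by (D2) and (2), gives
$$D({\rm ideal}\|{\rm real})=\sum_t\sum_k\nu(k_t=k)\,\frac1w\sum_i D(\nu_k^i\|P_k^i)\le\frac1w\sum_tL_t\le\frac\Lambda w .$$

Let $Z=r(y_T)$ if the process finishes within $B$ calls, and let $Z=0$ otherwise. The policy with allowance $B$ has value at least $E_{\rm real}[Z]$. We have shown that $E_{\rm ideal}[Z]\ge\theta-(q+1)/(\eta B)$. The stated bound now follows from (D1).

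*Proof of (2).* Let $I_U=\{j_t:t\in U\}$. For a set $J$ of positions, let $\nu_{j,u,J}$ be the law of $X_j$ under $\nu(\cdot\mid\omega_{<j}=u,\,I_U=J)$. Terms that condition on null events are omitted below.

If $k=(j,u)$ is a checkpoint of a step $t\in U$, then by (1) the event $\{k_t=k\}$ is the disjoint union of the events $\{\omega_{<j}=u,\,I_U=J\}$ over $J\ni j$. Convexity gives
$$\nu(k_t=k)\,D(\nu_k\|P_k)\le\sum_{J\ni j}\nu(\omega_{<j}=u,\,I_U=J)\,D(\nu_{j,u,J}\|P_{z_j}).$$
Sum over these checkpoints, and extend the right side to all triples $(j,u,J)$. The added terms are nonnegative. For each $J$, the resulting terms are $\nu(I_U=J)$ times the chain rule expansion of $D(\nu(\cdot\mid I_U=J)\|\mu)$, without the nonnegative term for the seed. Hence
$$\sum_{t\in U}L_t\le\sum_J\nu(I_U=J)\,D\big(\nu(\cdot\mid I_U=J)\,\|\,\mu\big).$$
The law $\nu(\cdot\mid I_U=J)$ is $\mu$ conditioned on an event of probability $\eta\,\nu(I_U=J)$. By (D3), the right side equals $\ln(1/\eta)$ plus the entropy of $I_U$. This variable takes at most $\binom q{|U|}$ values, which proves (2). □

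The replay procedure itself never consults $r$. For a fixed planner, the guarantee therefore holds for all reward functions at once. With $w$ and $B$ as in the theorem, the policy's final state is within total variation distance $\epsilon$ of the final state of a random copy in a returned plan. A risk constraint imposed on the deterministic problem is thus inherited by the policy, up to $\epsilon$.

The reduction also has a converse. Consider a family of instances $x=(M,T)$ of size $n\ge T$, in which transitions can be sampled and rewards computed in polynomial time. Let $v(x)$ be any target value, such as $V^*$.

**Corollary 1.** *The following are equivalent.*

*(i) Some online policy runs in time ${\rm poly}(n,1/\epsilon)$ and has value at least $v(x)-\epsilon$, for all $x$ and $\epsilon$.*

*(ii) Some planner runs in time ${\rm poly}(n,w,1/\epsilon)$ and has inverse-polynomial yield and quality at least $v(x)-\epsilon$, for all $x$, all $\epsilon$, and all $w$ above some polynomial in $n$ and $1/\epsilon$.*

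*Proof.* Given (i), run the policy independently in each copy, reading one entry per step. This planner has yield $1$, and its quality is the policy's value. Given (ii), we have $\Lambda=O(T\ln(nw/\epsilon))$, so a sufficiently large $w={\rm poly}(n,1/\epsilon)$ satisfies $w\ge2\Lambda/\epsilon^2$. Theorem 1 gives a polynomial-time policy of value at least $v(x)-2\epsilon$. Rescale $\epsilon$. □

The planner need not reason about probabilities. Consider breadth-first search with symmetry pruning. At each depth it stores one joint state for each histogram of states reached. From each stored state it tries one joint action for each compatible histogram of state-action pairs. At depth $T$ it returns the best plan. Its yield is $1$ and its budget is at most $T(w+1)^{|S||A|}$.

Following an optimal deterministic Markov policy through the stored states produces the same law of histograms as running $w$ independent copies of that policy. The quality is therefore at least $V^*$. Since $\Lambda/w\to0$, replay turns this blind search into an $\epsilon$-optimal policy on every problem. It is much slower than dynamic programming, but it shows that ordinary search can meet the hypothesis of Theorem 1.

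**Search Effort and Optimism.** We next ask what happens when the budget grows exponentially in $w$. A *flow* $d$ is a sequence of distributions $d_t(s,a,s')$, for $1\le t\le T$, such that $d_1$ starts at $s_0$ and the $s'$-marginal of $d_t$ equals the $s$-marginal of $d_{t+1}$. Its reward is the mean of $r(s')$ under $d_T$. Its *tilt* at step $t$ is
$$\tau_t(d)=\sum_{s,a,s'}d_t(s,a,s')\ln\frac{d_t(s,a,s')}{d_t(s,a)\,P(s'\mid s,a)},$$
which is convex in $d$. Let $V_\beta$ be the supremum of the reward over flows whose tilt is at most $\beta$ at every step.

Flows of zero tilt are those of Markov policies, so $V_0=V^*$. Flows of finite tilt use only possible transitions. A single possible trajectory has tilt at most $\ln(1/p_{\min})$, where $p_{\min}$ is the least positive transition probability. Thus $V_\beta=V_{FF}$ for $\beta\ge\ln(1/p_{\min})$.

**Theorem 2.** *Fix $M$, $T$ and $\beta>0$. Every planner with $q/\eta\le e^{\beta w}$ has quality at most $V_\beta$. If every action is available under at least $e^\beta$ different names, then there are planners with yield $1$ and budget at most $e^{\beta w}$ whose quality tends to $V_\beta$ as $w\to\infty$.*

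*Proof.* Let $d_t$ be the law of the $t$th transition of a uniformly random copy in a returned plan. This is a flow of reward $\theta$. Its conditional law $d_t(\cdot\mid s,a)$ is a mixture of the laws $\nu_k^i$, over pairs $(k,i)$ in which copy $i$ takes action $a$ in state $s$. By convexity and (D2),
$$\tau_t(d)\le L_t/w. \tag{3}$$
Taking $U=\{t\}$ in (2) gives $L_t\le\ln(q/\eta)\le\beta w$. This proves the upper bound.

For the converse, take a flow with all tilts at most $\beta$, and mix it with weight $\lambda>0$ on a zero-tilt flow. The resulting flow $d$ has tilts at most $(1-\lambda)\beta$ and loses at most $\lambda$ in reward. It is the sequence of marginals of a Markov distribution on possible trajectories. For each $w$, choose $w$ possible trajectories so that their empirical distribution converges to this one. Let $n_t(s,a,s')$ be their transition counts.

At step $t$, the planner assigns actions to copies according to the counts $n_t(s,a)$. By renaming actions, it has at least $e^{\beta w}$ distinct entries with this assignment. It reads $\lfloor e^{\beta w}/T\rfloor$ of them and takes one whose transition counts are exactly $n_t$. If there is none, it finishes arbitrarily.

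The standard bound on types says that $m$ samples from a law $\alpha'$ on $S$ have a given feasible empirical distribution $\alpha$ with probability at least $(m+1)^{-|S|}e^{-mD(\alpha\|\alpha')}$ (Cover & Thomas 2006). Apply it to each pair $(s,a)$. Each read has the required counts with probability at least
$$(w+1)^{-|S|^2|A|}\,e^{-w(\tau_t(d)+o(1))}\ge e^{-(1-\lambda)\beta w-o(w)}.$$
The reads are independent, so all $T$ steps succeed with probability tending to $1$. The quality tends to the reward of $d$. Letting $\lambda$ tend to zero and the initial flow approach the supremum, sufficiently slowly in $w$, completes the proof. □

Inequality (3) also shows that joint plans are sound training data. Let $\pi_t(a\mid s)=d_t(a\mid s)$, where $d$ is the flow of a random copy in a returned plan.

**Corollary 2.** *In the setting of Theorem 1, let $\pi'$ be a Markov policy whose excess log-loss in predicting the planner's actions is*
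$$\delta=\sum_tE_{s\sim d_t}D(\pi_t(\cdot\mid s)\|\pi'_t(\cdot\mid s)).$$
*Then $\pi'$ has value at least $\theta-\sqrt{(\Lambda/w+\delta)/2}$.*

*Proof.* The chain with policy $\pi$ and transitions $d_t(s'\mid s,a)$ has marginals $d_t$, so it earns $\theta$. By the chain rule, its divergence from the trajectory law of $\pi'$ in $M$ is $\delta+\sum_t\tau_t(d)$. Apply (3), (2) and (D1). □

**Sampling Bounds.** One might hope to reduce the width through common random numbers, stratification, or some other correlation between entries. We now allow any distribution over joint futures. We require only that $F(z)$ lie in the support of $P_z$ and that $F$ be independent of the planner's seed.

The second part of the next theorem uses a *commitment scheme*. This is a polynomial-time map ${\rm Com}(\sigma,\xi)$ from a sign $\sigma$ and a random $n$-bit key $\xi$ to a string. No string arises from both signs, and polynomial-size circuits distinguish the two signs with only negligible advantage. Such schemes exist if there are injective one-way functions secure against polynomial-size circuits (Goldreich 2001).

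**Theorem 3.** *Let $T$ be odd, let $K\ge2$ and $w\ge1$ be integers, and put*
$$g=\frac1{30}\min\Big\{1,\sqrt{T\lfloor\log_2K\rfloor/w}\Big\}.$$

*(a) There are dynamics with $Kw$ actions for which the following holds. For every distribution over joint futures, there is a goal with $V^*=1/2$ and a planner with budget $KT$, yield $1$ and quality at least $1/2+g$.*

*(b) Suppose commitment schemes exist, and let $T,K,w$ be polynomially bounded in $n$. There is a problem with a polynomial-size description, horizon $T+1$ and $V^*=1/2$, together with a polynomial-time planner of budget $KT+1$ and yield $1$, for which the following holds. Under every distribution over joint futures computed by circuits of a fixed polynomial size, the quality is at least $1/2+g$ minus a negligible function of $n$.*

*Proof.* (a) The actions are pairs $(\ell,i)$ with $1\le\ell\le K$ and $1\le i\le w$. Every action flips a fair coin $x_t\in\{-1,1\}$, and the state records the history. For a table of signs $\sigma(t,a)$, the goal is
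$$\sum_{t=1}^T\sigma(t,a_t)\,x_t>0.$$
Under any policy the summands are independent fair signs, so $V^*=1/2$.

At each step the planner reads $K$ entries. In the $\ell$th, copy $i$ takes action $(\ell,i)$. The resulting summands form a $K\times w$ matrix, and the planner selects the first row with the largest sum.

Draw the table $\sigma$ uniformly and independently of $F$. Each matrix element uses its own sign. The coins read at step $t$ depend only on $F$ and the signs of earlier steps. The $T$ matrices therefore consist of independent fair signs. We show that the expected score is at least $1/2+g$, so that some fixed table has the required property.

Let $m$ be the expected largest row sum, and let $b=\min\{\lfloor\log_2K\rfloor,w\}$. Split the columns into $b$ blocks, each of size at least $w/(2b)$. Call a row *good* if every block has positive sum, settling zero sums by independent fair coins. A row is good with probability $2^{-b}$.

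A sum $Y$ of $h$ fair signs satisfies $E|Y|\ge(EY^2)^{3/2}/(EY^4)^{1/2}\ge\sqrt{h/3}$, by Hölder's inequality. A good row thus has conditional expected sum at least $\sqrt{wb/6}$. Consider choosing the first good row among the first $2^b-1$, and otherwise row $2^b$, whose conditional mean is zero. A good row is found with probability $1-(1-2^{-b})^{2^b-1}\ge1/2$. Hence $m\ge\sqrt{wb/24}$.

By symmetry among the columns, each copy receives $T$ independent summands, each positive with probability $1/2+\gamma$, where
$$\gamma=\frac m{2w}\ge\frac1{10}\sqrt{b/w}.$$
Write $T=2h+1$, and let $f(x)$ be the probability of a positive total when each summand is positive with probability $1/2+x$. This function is increasing, and $f(0)=1/2$. For $0\le x\le1/(2\sqrt T)$,
$$f'(x)=T\binom{2h}h4^{-h}(1-4x^2)^h\ge T\cdot\frac1{\sqrt{2T}}\cdot\frac12\ge\frac{\sqrt T}3 .$$
The expected score is therefore
$$f(\gamma)\ge\frac12+\min\Big\{\frac1{30}\sqrt{Tb/w},\,\frac16\Big\}\ge\frac12+g.$$

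(b) Each of the first $T$ actions is now a string $a_t$ of the length of a commitment. It flips a fair coin $x_t$, and the state records the history. The last action is deterministic and lists pairs $(\sigma_t,\xi_t)$. The goal requires that $a_t={\rm Com}(\sigma_t,\xi_t)$ for every $t$ and that $\sum_t\sigma_tx_t>0$. Each string admits at most one sign and is chosen before its coin is flipped, so $V^*=1/2$.

The planner draws $TKw$ independent signs and commits to each with an independent key. It proceeds as in (a), using the commitments as actions, and opens the selected commitments at the last step.

Given the signs, the commitments and a circuit for $F$, a polynomial-size circuit can decide whether a given copy reaches the goal. It does not need the keys. Replace the commitments, one at a time, by fresh commitments to $+1$, while continuing to select rows and evaluate sums with the original signs. Each replacement changes the success probability of a random copy negligibly. Otherwise, fixing the remaining randomness would give a circuit that distinguishes commitments. After all replacements, the strings are independent of the signs, and the calculation in (a) applies. □

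No policy has value above $V^*$. For $\epsilon<1/30$, part (a) therefore shows that a goal-independent scheme guaranteeing value $\theta-\epsilon$, for all problems and all planners of budget $KT$ and yield $1$, needs
$$w\ge \frac{T\lfloor\log_2K\rfloor}{900\,\epsilon^2}.$$
Theorem 1 achieves that guarantee with $w=\lceil 2T\ln(eK)/\epsilon^2\rceil$. An idle step covers even horizons, and rounding $q/T$ down covers all $q\ge2T$. The optimal worst-case width is thus $\Theta(\epsilon^{-2}T\log(q/T))$.

Part (b) shows that efficiently tailoring the futures to the goal does not change this order. Some restriction on the tailoring is necessary. When states record histories, the winnability theorem of Lanzenberger & Maurer (2020) gives a goal-dependent distribution over determinizations that is solvable with probability exactly $V^*$, with no guarantee that it can be sampled efficiently.

## Implementation

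The joint problem does not require a branching factor of $|A|^w$. Each step can be encoded by $w$ operators that record one action per copy, followed by one operator that applies them all. The branching factor is then $|A|$ and the plan length is $(w+1)T$. Only the last operator of each step reads the future.

The future is generated on demand and stored in a hash table. A replay restores the planner's seed and its first $j-1$ answers, and discards the rest. The reduction needs only samples from $P$ and never inspects the planner's code.

This access model is the one used by the search inside FF-Hindsight (Yoon et al. 2008), which consults the future when generating successors and computes its heuristic without it. Entries consulted by a heuristic or during preprocessing must be counted in $q$. The theorem does not cover a planner that is handed a short formula for the whole future. We have not run experiments, and make no claim about how existing heuristics perform on joint problems.

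## Related Work

HOP was introduced for network control by Chong, Givan, & Chang (2000). Mercier & Van Hentenryck (2007) bound its loss by a global anticipatory gap. Like the guarantee of Yoon et al. (2008), this is informative when the problem gives little advantage to foresight. Theorem 1 allows foresight to be arbitrarily valuable and restricts only how much of the future the planner reads.

One cannot expect a polynomial-time reduction that obtains near-optimal policies from just any optimal solver for explicit problems with polynomial plan length. Such a solver can be implemented with an NP oracle. Approximating $V^*$ for succinct problems is PSPACE-hard, because the public-coin proofs of Shamir (1992) are such problems. A reduction of that kind would place PSPACE in ${\rm BPP}^{\rm NP}$.

Other general methods change the optimization problem. PEGASUS (Ng & Jordan 2000) searches a policy class on fixed scenarios, with a sample bound that depends on the class. Sparse sampling (Kearns, Mansour, & Ng 2002) is exponential in the horizon. Information relaxation penalties remove hindsight bias when they are built from the optimal value function (Brown, Smith, & Sun 2010), and iterating the construction reaches that function in $T+1$ nested rounds (Chen et al. 2020). Our reduction uses no policy class or value function, and its planner calls are not nested.

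The closest technical work is in cryptography. An independent future plays the role of the random oracle in the transformation of Fiat & Shamir (1986). A backtracking planner corresponds to a state-restoration attacker (Ben-Sasson, Chiesa, & Spooner 2016). Pass, Tseng, & Wikström (2011) proved that a public-coin argument, repeated sufficiently often in parallel with pseudorandom challenges, remains sound against a prover that can reset the verifier. The idea that repetition defeats rewinding is theirs. Embedding a real interaction in a random coordinate by rejection sampling appears there and in Håstad et al. (2010). Chung & Pass (2015) analyzed that embedding by divergence and obtained tight threshold bounds for provers that cannot reset. That setting corresponds to $q=T$ with reads in time order.

Planning needs more than these statements supply. The resettable soundness result concerns acceptance of all repetitions, with challenges indexed by transcripts. Theorem 1 preserves an arbitrary value, does so at the optimal width, and allows futures indexed by states. In such futures paths merge and a plan's entries can be read out of order, so there is no growing transcript to extend. We use instead the fact that each ideal replay preserves the law of a successful run. Inequality (2) is related to entropy bounds on selection bias (Russo & Zou 2016). The committed guesses in Theorem 3(b) are a standard device of zero-knowledge simulation.

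## Conclusion

Determinization in hindsight was proposed as a way to reuse deterministic planners under uncertainty. We have shown that this can be done soundly for every finite-horizon problem with bounded reward, provided the sampled copies share one independent future and the planner's reads and inverse yield are subexponential in the width. The quality of its plans then carries over to an online policy, and the required width is optimal in the worst case.

Three questions remain: whether classical heuristics can be made effective on joint problems, whether the number of replays can be made sublinear in $q$ for common search algorithms, and whether a similar guarantee holds for efficient planners that inspect a compact description of the future.
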